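# Generalized Semi-Infinite Programming: Superpolynomial residual decay of randomized exchange methods for $C^\infty$ data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Still's exchange method for generalized semi-infinite problems (GSIP) requires equicontinuous selections of the index set mapping, and its convergence theorem gives no rate. We describe a randomized exchange method that needs no selections. Its subproblems have a fixed number of variables, contain only first derivatives, and are assumed to be solved globally and exactly.

Let the variables range over compact boxes, let the data be $C^\infty$, and let the lower level satisfy a Hölder condition at one solution. We prove that, almost surely, the constraint violation and the excess over the optimal value after $k$ steps decay faster than every power of $1/k$. If the index set mapping is continuous, all accumulation points solve GSIP. A variant has the same rate for the closed relaxation of GSIP, without the continuity and Hölder conditions. No convexity, second order condition or genericity is assumed.

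**Keywords:** Semi-infinite programming, exchange methods, rate of convergence, Kergin interpolation

**Mathematics Subject Classification 2020:** 90C34, 65K05, 90C26, 90C31

## 1 Introduction

This paper studies exchange methods for the problem

$$\text{GSIP:}\quad \min f(x)\quad\text{subject to } x\in M=\{x\in X\mid g(x,y)\ge0,\ y\in Y(x)\},$$
$$\text{with}\quad Y(x)=\{y\in C\mid u_l(x,y)\ge 0,\ l=1,\dots,m\}.$$

Here $X\subset\mathbb R^n$ and $C\subset\mathbb R^r$ are compact boxes with nonempty interior, and $M\ne\emptyset$. The functions $f,g,u_l$ are of class $C^p$ on the whole space, with $3n<p\le\infty$. We write $v_{\rm GSIP}=\inf_M f$. Derivatives $D,D_x,D_y$ are row vectors.

Still [20, Theorem 3] proved that the accumulation points of an exchange method solve GSIP. He assumes that $Y$ is continuous (A1), that $M$ is compact (A2), and that continuous (A3), even equicontinuous (A4), selections $y(x)\in Y(x)$ are supplied. The convergence theorems for the polynomial versions of this method [11, Theorem 3.5], [12, Theorem 4.5] retain assumptions of this type. The methods in [15], [6] avoid selections by using disjunctive constraints (see also the correction [10]).

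Without nondegeneracy assumptions, the bounds we know for such methods are powers of the accuracy $\varepsilon$. For standard semi-infinite problems (SIP), step counts of order $\varepsilon^{-n}$ and $\varepsilon^{-r}$ appear in [17], [22]. Errors of first and second order in the mesh size are derived in [21]. Linear [7] and quadratic [19] convergence have been proved for SIP under second order regularity at the solution.

We show that smoothness can take the place of nondegeneracy. Our main result, Theorem 2, replaces A3 and A4 by a Hölder condition at a single solution. It keeps the conclusion of Still's theorem almost surely and, for $C^\infty$ data, adds the rate $o(k^{-\gamma})$ for every $\gamma$. The Hölder condition follows from the constraint qualification that Still uses to construct selections. Theorem 3 also dispenses with A1 and the Hölder condition, at the price of solving the closed relaxation. By contrast, selections with a common Lipschitz constant can be limited to the rate $k^{-2}$, even for polynomial data (Example 1).

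Several ingredients are borrowed.

- The Fritz John system is that of [13] and [20, Section 3].
- Optimality conditions are used as redundant constraints in [18] and [12].
- Shifted right-hand sides and enlarged index sets occur in [15] and [23].
- Comparing the zeros of a random smooth map with those of a polynomial, by Kergin interpolation and Bézout's theorem, is an idea of Gass and Stecconi [8] (see also [1]).
- Bounding the complexity of a smooth map by the degree of an approximating polynomial is Yomdin's principle [24].

The new results are the bound on the number of Fritz John points in Theorem 1 and the convergence theorems derived from it.

Section 2 introduces the Fritz John system. Section 3 counts its solutions, Section 4 presents the exchange methods, and Section 5 discusses the assumptions and the rate.

## 2 Preliminaries

A *data vector* $\psi=(F,\varphi_0,\dots,\varphi_m)$ consists of a function $F(x)$ and functions $\varphi_l(x,y)$. Let $\|\psi\|_q$ be the largest absolute value on $X\times C$ of a partial derivative of order at most $q$ of one of its components. Put

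$$\Phi=\max_{0\le l\le m}\varphi_l,\qquad \sigma(x)=\min_{y\in C}\Phi(x,y),\qquad L(x,y,\lambda)=\sum_{l=0}^m\lambda_l\varphi_l(x,y),$$

and consider the problem

$$P(\psi):\quad \min F(x)\quad\text{s.t.}\quad x\in X,\ \ \sigma(x)\ge0 .$$

For $\psi=(f,g,-u_1,\dots,-u_m)$ this is the *closed relaxation* of GSIP. Its feasible set $\widehat M$ is compact and contains $M$. For the generic relation between $\widehat M$ and the closure of $M$ see [9].

Let $S(\psi)$ be the set of $x\in X$ for which there are $\mu\ge0$, $y^\nu\in C$ and $\lambda^\nu\in\mathbb R^{m+1}_+$, $\nu=1,\dots,n+1$, such that

$$
\begin{aligned}
&\mu+\sum_{\nu,l}\lambda^\nu_l=1,\qquad \lambda^\nu_l\,\varphi_l(x,y^\nu)=0&&\text{for all }\nu,l,\\
&D_yL(x,y^\nu,\lambda^\nu)(y-y^\nu)\ge0&&\text{for all }\nu\text{ and }y\in C,\\
&\Big(\mu DF(x)-\sum_\nu D_xL(x,y^\nu,\lambda^\nu)\Big)(x'-x)\ge0&&\text{for all }x'\in X .
\end{aligned}\tag{1}
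$$

It suffices to impose the inequalities at the vertices of the boxes, so (1) is a finite system. Points of $S(\psi)$ need not be feasible for $P(\psi)$. We include a proof of the Fritz John condition in the form needed here.

**Lemma 1** *Let $\psi$ be of class $C^1$. Then $S(\psi)$ is compact and contains every solution of $P(\psi)$.*

**Proof.** The solutions of (1) form a compact set, and $S(\psi)$ is its projection. Let $\bar x$ solve $P(\psi)$. If $\sigma(\bar x)>0$, take $\mu=1$ and $\lambda^\nu=0$.

Now let $\sigma(\bar x)=0$. Denote by $G(x)$ the set of vectors $D_xL(x,y,\lambda)$ for which

- $y$ minimizes $\Phi(x,\cdot)$ on $C$,
- $\lambda$ lies in the unit simplex and $L(x,y,\lambda)=\Phi(x,y)$,
- $D_yL(x,y,\lambda)(y'-y)\ge0$ for all $y'\in C$.

The mapping $G$ has a closed graph, and $\sigma$ is locally Lipschitz. Suppose $\sigma$ is differentiable at $x$, and let $y$ minimize $\Phi(x,\cdot)$ on $C$. Then $(x,y)$ minimizes $\Phi-\sigma$ on $\mathbb R^n\times C$. Hence

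$$\max_{l:\ \varphi_l(x,y)=\Phi(x,y)}\big[(D_x\varphi_l(x,y)-D\sigma(x))\xi+D_y\varphi_l(x,y)(y'-y)\big]\ge0$$

for $\|\xi\|\le1$ and $y'\in C$. By the minimax theorem, one convex combination of the brackets is nonnegative for all these $\xi,y'$. Thus $D\sigma(x)\in G(x)$.

The generalized gradient $\partial\sigma(\bar x)$ is the convex hull of the limits of such derivatives [5, Theorem 2.5.1], so it lies in $\operatorname{conv}G(\bar x)$. The multiplier rule [5, Theorem 6.1.1] gives $\mu\in[0,1]$ and $\zeta\in\partial\sigma(\bar x)$ with $(\mu DF(\bar x)-(1-\mu)\zeta)(x'-\bar x)\ge0$ on $X$. Writing $\zeta$ as a convex combination of $n+1$ elements of $G(\bar x)$ yields (1). □

We shall use three classical facts.

**F1** (*Kergin interpolation* [14]). Let $z_0,\dots,z_q\in\mathbb R^d$, with repetitions allowed, and let $h\in C^q(\mathbb R^d)$. Give the standard $j$-simplex $\Sigma_j$ the uniform measure of mass $1/j!$. The polynomial

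$$\sum_{j=0}^q\int_{\Sigma_j}D^jh(t_0z_0+\dots+t_jz_j)[z-z_0,\dots,z-z_{j-1}]\,dt$$

has degree at most $q$. It agrees with $h$ up to order $e-1$ at each point that occurs $e$ times among the $z_i$. If the points lie in a fixed box, the formula bounds the coefficients by a constant times the $C^q$ norm of $h$ on that box. This constant does not depend on the distances between the points.

**F2** (*Simultaneous approximation* [2]). If $\psi$ is of class $C^p$ and $q<p<\infty$, there is a constant $c$ such that for each integer $\Delta\ge p$ some polynomial data vector $T$ of degree at most $\Delta$ satisfies $\|\psi-T\|_q\le c\Delta^{q-p}$.

**F3** (*Bézout's theorem for two groups of variables* [16]). Consider $d_1+d_2$ polynomial equations in $(z,\lambda)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, each of degree at most $\Delta$ in $z$ and at most $1$ in $\lambda$. They have at most $\binom{d_1+d_2}{d_2}\Delta^{d_1}$ solutions with regular Jacobian.

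## 3 The number of Fritz John points

Let $A$ be the space of data vectors whose components are polynomials of degree at most $3n$. Fix a norm $|\cdot|$ on $A$ with $\|a\|_0\le|a|$, for instance a suitable multiple of the largest absolute coefficient. Put $A_s=\{a\in A\mid |a|\le s\}$.

The set $S(\psi)$ can be all of $X$. The next theorem shows that a small random perturbation makes it finite, and that its expected size grows slowly as the perturbation shrinks.

**Theorem 1** *There is a constant $c_0$, depending only on $n,r,m,X,C$ and $|\cdot|$, with the following property. Let $\psi$ be of class $C^{3n}$ and let $s>0$. Suppose that $\|\psi-T\|_{3n}\le s$ for a polynomial data vector $T$ of degree at most $\Delta$, where $\Delta\ge3n$. If $a$ is uniformly distributed in $A_s$, then*

$$\mathbb E\,\#S(\psi+a)\le c_0\,\Delta^{n(r+1)}.\tag{2}$$

**Proof.** The mapping $a\mapsto S(\psi+a)$ has a closed graph, so $\#S(\psi+a)$ is Borel measurable.

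*(a) Reduction to critical points.* Take a solution of (1). Delete the pairs $(y^\nu,\lambda^\nu)$ with $\lambda^\nu=0$, and merge pairs with equal $y^\nu$ by adding their multipliers. This leaves $t\le n+1$ distinct points. If $\mu=0$, then $t\ge1$.

If $\mu>0$, drop the normalization and scale to $\mu=1$. By Carathéodory's theorem for cones, the sum in the last line of (1) is a nonnegative combination of at most $n$ of its terms. After rescaling the $\lambda^\nu$ we may therefore assume $t\le n$ in this case.

The *type* of the resulting solution consists of $\mu\in\{0,1\}$, the number $t$, the relatively open faces of $X$ and $C$ containing $x$ and the $y^\nu$, and the supports of the $\lambda^\nu$. There are finitely many types.

Fix a type. Let $W$ be the set of all $w=(x,y^1,\dots,y^t,\lambda^1,\dots,\lambda^t)$ with these faces and supports, with $\lambda^\nu\ge0$, and with distinct $y^\nu$. Omitting the constant coordinates, we regard $W$ as an open subset of some $\mathbb R^d$. By (1), our solution is a critical point on $W$ of

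$$\Lambda_\psi(w)=\mu F(x)-\sum_{\nu=1}^tL(x,y^\nu,\lambda^\nu).$$

Let $N(\psi)$ be the number of critical points. It suffices to bound $\mathbb E\,N(\psi+a)$. If $d=0$, then $N\le1$, so let $d\ge1$.

*(b) Nondegeneracy.* Since $\Lambda_\psi$ is linear in $\psi$,

$$D^T\Lambda_{\psi+a}(w)=D^T\Lambda_\psi(w)+B(w)a,$$

where the linear map $B(w):A\to\mathbb R^d$ does not depend on $\psi$.

This map is onto. Indeed, $2t-1\le2n+1\le3n$, so by F1 we can prescribe the values and gradients of the components of $a$ at the distinct points $(x,y^\nu)$. The values control the $\lambda$-derivatives of $\Lambda_a$. The $y$-gradients control its $y^\nu$-derivatives, because $\lambda^\nu\ne0$. The $x$-gradients control its $x$-derivative; for $t=0$ we use the objective component.

Apply the parametric Sard theorem to this square $C^1$ system. For almost all $a$, every critical point of $\Lambda_{\psi+a}$ has a regular Hessian. The same is true with $T$ in place of $\psi$.

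If $\mu=0$, multiplying all $\lambda^\nu$ by a common positive factor maps critical points to critical points. None is isolated, so $N(\psi+a)=0$ almost surely. From now on let $\mu=1$ and $t\le n$.

*(c) An integral formula.* Choose coordinates in $A$. Partition $W$ into finitely many Borel sets $W'$, on each of which a fixed $d\times d$ submatrix $B'(w)$ of $B(w)$ is regular. The partition does not depend on $\psi$. Split $a=(a',a'')$ accordingly.

For $w\in W'$, the equation $D\Lambda_{\psi+a}(w)=0$ determines $a'$ as a $C^1$ function of $(w,a'')$. Denote the resulting vector $a$ by $a_\psi(w,a'')$. Implicit differentiation gives $B'(w)D_wa'=-D^2\Lambda_{\psi+a}(w)$.

Let $N'$ count the critical points in $W'$. Apply the area formula to $w\mapsto a'$ and integrate over $a''$. We obtain

$$\int_{A_s}N'(\psi+a)\,da=\int_{W'}\frac{J_\psi(w,s)}{|\det B'(w)|}\,dw,\tag{3}$$

where

$$J_\psi(w,s)=\int\Big[\mathbf 1_{A_s}(a)\,\big|\det D^2\Lambda_{\psi+a}(w)\big|\Big]_{a=a_\psi(w,a'')}\,da'' .$$

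The same formula holds for $T$ and for every radius.

*(d) Comparison with polynomial data.* Fix $w\in W'$. Apply F1 to each constraint component of $\psi-T$, taking each point $(x,y^\nu)$ three times. This requires degree and smoothness $3t-1<3n$. For the objective component take the quadratic Taylor polynomial at $x$. We obtain $b_w\in A$ that agrees with $\psi-T$ up to second order at these points and satisfies

$$|b_w|\le c_1\|\psi-T\|_{3n}\le c_1s,$$

with $c_1$ independent of $w$, $\psi$ and $T$.

For every $a$, the functions $\Lambda_{\psi+a}$ and $\Lambda_{T+a+b_w}$ then have the same gradient and the same Hessian at $w$. In particular,

$$a_\psi(w,a'')+b_w=a_T(w,a''+b_w'').$$

Translation by $b_w$ maps $A_s$ into $A_{(1+c_1)s}$. Translating the variable $a''$ therefore shows that

$$J_\psi(w,s)\le J_T(w,(1+c_1)s).$$

Insert this into (3) and sum over the sets $W'$:

$$\int_{A_s}N(\psi+a)\,da\le\int_{A_{(1+c_1)s}}N(T+a)\,da.\tag{4}$$

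The equations $D\Lambda_{T+a}=0$ have degree at most $1$ in the multipliers. They have degree at most $\Delta$ in the remaining variables, of which there are at most $n+nr$. By (b) and F3, $N(T+a)\le2^d\Delta^{n(r+1)}$ for almost all $a$. Dividing (4) by the volume of $A_s$ gives

$$\mathbb E\,N(\psi+a)\le(1+c_1)^{\dim A}\,2^d\Delta^{n(r+1)}.$$

Summation over the types proves (2). □

Define

$$\kappa=\frac{n(r+1)}{p-3n}\quad\text{for }p<\infty,\qquad\kappa=0\quad\text{for }p=\infty .$$

For finite $p$ and $\psi$ of class $C^p$, F2 allows us to take $\Delta=O(s^{-1/(p-3n)})$. For $p=\infty$ this holds with every finite exponent in place of $p$. In both cases, for every $\kappa'>\kappa$ there is a constant $c$ with

$$\mathbb E\,\#S(\psi+a)\le c\,s^{-\kappa'},\qquad0<s\le1.\tag{5}$$

The same $c$ works if constants are added to the components of $\psi$, since they can be added to $T$ as well.

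## 4 Exchange methods for GSIP

The basic method adds the system (1) to the disjunctive exchange method described in [10].

**Algorithm 1** (*Exchange method with Fritz John constraints for $P(\psi)$*)

Step $k$: Given a finite set $Y^k\subset C$, where $Y^1=\emptyset$.

i. Compute a global solution $x^k$ of
$$\min F(x)\quad\text{s.t.}\quad x\in S(\psi),\qquad\Phi(x,y)\ge0,\ \ y\in Y^k .$$
If this problem is infeasible, stop without a result.

ii. Compute a global minimizer $y^k$ of $\Phi(x^k,\cdot)$ on $C$.

iii. If $\Phi(x^k,y^k)\ge0$, stop with the result $x^k$. Otherwise put $Y^{k+1}=Y^k\cup\{y^k\}$.

When written out by means of (1), the problem in i has $(n+1)(r+m+2)$ variables.

**Lemma 2** *Let $\psi$ be of class $C^1$ and let $S(\psi)$ be finite. Then Algorithm 1 stops after at most $\#S(\psi)+1$ steps. It has a result if and only if $P(\psi)$ is feasible, and the result solves $P(\psi)$.*

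**Proof.** If the algorithm continues after step $k$, the new constraint excludes $x^k$. The iterates are therefore distinct points of $S(\psi)$.

If $P(\psi)$ is feasible, it has a solution by compactness. By Lemma 1 this solution is feasible for every problem in i. So the algorithm cannot stop in i, and $F(x^k)$ never exceeds the optimal value. Any point returned in iii is feasible for $P(\psi)$, and hence optimal. □

We apply Algorithm 1 to problems in which the constraint $g\ge0$ is relaxed by about $2^{-i}$ and the constraints $u_l\ge0$ by about $2^{-j}$.

**Algorithm 2** (*Randomized exchange method for GSIP*)

Stage $j=1,2,\dots$: For $i=1,\dots,j$, draw $a$ uniformly from $A_{2^{-j}}$ and run Algorithm 1 on

$$\big(f,\ g+2^{1-i},\ -u_1-2^{1-j},\ \dots,\ -u_m-2^{1-j}\big)+a.\tag{6}$$

Call the result, if there is one, $x^{i,j}$.

Output: After a total of $k\ge2$ steps of Algorithm 1, counted over all runs, let $j(k)$ be the last completed stage. Once $j(k)\ge1$, report

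$$\bar x^k=x^{i(k),j(k)},\qquad i(k)=\min\Big\{j(k),\ \Big\lceil\sqrt{j(k)\log_2k}\,\Big\rceil\Big\},$$

provided this point exists.

We need two assumptions. The first is Still's, and the second continues his numbering.

**A1.** The mapping $Y$ is continuous on $X$.

**A5.** (At a point $x^*\in M$, with exponent $\theta\in(0,1]$.) For all sufficiently small $\delta>0$,

$$y\in C,\quad u_l(x^*,y)\ge-\delta\ \ (l=1,\dots,m)\qquad\Longrightarrow\qquad g(x^*,y)\ge-\delta^\theta .$$

Algorithm 2 uses neither $\theta$ nor $p$ nor any bound on derivatives.

**Lemma 3** *Almost surely, all runs in Algorithm 2 stop, $j(k)\to\infty$, and*

$$\limsup_{k\to\infty}\frac{\log_2k}{j(k)}\le\kappa.\tag{7}$$

**Proof.** Let $Z_j$ be the sum of the numbers $\#S+1$ over all runs in the stages $1,\dots,j$, and let $\kappa'>\kappa$. By (5), $\mathbb EZ_j\le c\,j^22^{\kappa'j}$. So almost surely all $Z_j$ are finite. By Lemma 2 every stage then ends, and $j(k)\to\infty$.

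Markov's inequality gives $\mathbb P(Z_j>j^42^{\kappa'j})\le c/j^2$. By the Borel–Cantelli lemma, almost surely $Z_j\le j^42^{\kappa'j}$ for all large $j$. Since $k\le Z_{j(k)+1}$, the upper limit in (7) is at most $\kappa'$. Let $\kappa'$ decrease to $\kappa$ along a sequence. □

We can now prove the main result.

**Theorem 2** *Suppose GSIP has a solution $x^*$ at which A5 holds with exponent $\theta$, and let $\kappa<\theta^2$. Then almost surely the points $\bar x^k$ of Algorithm 2 exist for all large $k$, and the following statements hold.*

(a) *For every $\gamma>0$ with $\gamma^2\kappa<1$ there are numbers $\varepsilon_k=o(k^{-\gamma})$ such that, for large $k$,*

$$f(\bar x^k)\le v_{\rm GSIP}+\varepsilon_k,\qquad g(\bar x^k,y)\ge-\varepsilon_k\quad\text{for all }y\in Y(\bar x^k).$$

(b) *If A1 holds as well, the sequence $\{\bar x^k\}$ has accumulation points, and all of them solve GSIP.*

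*In particular, for $C^\infty$ data every exponent $\theta$ is admitted, and (a) holds for every $\gamma>0$.*

**Proof.** Consider one run, and put $\alpha=2^{-i}$ and $\delta=2^{-j}\le\alpha$. Let $(F,\varphi_0,\dots,\varphi_m)$ be the data (6). Recall that $\|a\|_0\le\delta$.

Suppose $x=x^{i,j}$ exists, and let $y\in Y(x)$. Then $\varphi_l(x,y)\le-2\delta+\delta<0$ for $l\ge1$. Since $\Phi(x,y)\ge0$, we must have $\varphi_0(x,y)\ge0$. Thus

$$g(x^{i,j},y)\ge-2\alpha-\delta\ge-3\alpha\quad\text{for all }y\in Y(x^{i,j}).\tag{8}$$

Next suppose that $j$ is large and $(3\delta)^\theta\le\alpha$. We claim that $x^*$ is feasible for the problem with data (6). Let $y\in C$. If $u_l(x^*,y)<-3\delta$ for some $l$, then $\varphi_l(x^*,y)>0$. Otherwise A5 gives $g(x^*,y)\ge-\alpha$, so $\varphi_0(x^*,y)\ge\alpha-\delta\ge0$. This proves the claim. By Lemma 2, $x^{i,j}$ exists and $F(x^{i,j})\le F(x^*)$. Hence

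$$f(x^{i,j})\le v_{\rm GSIP}+2\delta.\tag{9}$$

Now assume the event of Lemma 3. Since $\kappa<1$, (7) implies $i(k)=\lceil\sqrt{j(k)\log_2k}\,\rceil$ for large $k$. It also gives

$$\limsup_{k\to\infty}\frac{i(k)}{j(k)}\le\sqrt\kappa<\theta,\qquad
\liminf_{k\to\infty}\frac{i(k)}{\log_2k}\ge\liminf_{k\to\infty}\sqrt{\frac{j(k)}{\log_2k}}>\gamma .$$

By the first relation, $(3\cdot2^{-j(k)})^\theta\le2^{-i(k)}$ for large $k$. So $\bar x^k$ exists and satisfies (8) and (9). By the second relation, $\varepsilon_k=3\cdot2^{-i(k)}$ is $o(k^{-\gamma})$. This proves (a).

Accumulation points exist because $X$ is compact. Let $\bar x^k\to\bar x$ along a subsequence, and let $\bar y\in Y(\bar x)$. By A1 there are $y^k\in Y(\bar x^k)$ with $y^k\to\bar y$ along this subsequence. Part (a) gives $g(\bar x,\bar y)\ge0$ and $f(\bar x)\le v_{\rm GSIP}$. Thus $\bar x$ solves GSIP. □

Assumption A1 fails when components of $Y(x)$ appear or disappear. For this case we tighten the lower level constraints instead of relaxing them.

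**Algorithm 3** (*Randomized exchange method for the closed relaxation*)

Stage $j=1,2,\dots$: Draw $a$ uniformly from $A_{2^{-j}}$ and run Algorithm 1 on

$$\big(f,\ g+2^{-j},\ -u_1+2^{-j},\ \dots,\ -u_m+2^{-j}\big)+a .$$

Output: After a total of $k$ steps, report the result $\hat x^k$ of the last completed stage $j(k)$.

**Theorem 3** *Without A1 or A5, the following statements hold almost surely for Algorithm 3.*

(a) *For every $\gamma>0$ with $\gamma\kappa<1$, hence for every $\gamma>0$ if the data are $C^\infty$, there are $\varepsilon_k=o(k^{-\gamma})$ such that, for large $k$,*

$$f(\hat x^k)\le\min_{\widehat M}f+\varepsilon_k,\qquad\max\{g,-u_1,\dots,-u_m\}(\hat x^k,y)\ge-\varepsilon_k\quad\text{for all }y\in C.$$

(b) *Every accumulation point $\hat x$ minimizes $f$ on $\widehat M$. It solves GSIP if $Y(\hat x)=\emptyset$, or if the Mangasarian–Fromovitz constraint qualification (MFCQ) holds at one minimizer of $g(\hat x,\cdot)$ on $Y(\hat x)$.*

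**Proof.** In stage $j$, each constraint component exceeds the corresponding function $g$ or $-u_l$ by an amount between $0$ and $2^{1-j}$. The objective differs from $f$ by at most $2^{-j}$. So the feasible set contains $\widehat M$, and Lemma 2 gives both inequalities with $\varepsilon_k=2^{1-j(k)}$. The proof of Lemma 3 applies unchanged, and (7) yields $\varepsilon_k=o(k^{-\gamma})$. Passing to the limit shows that $\hat x$ minimizes $f$ on $\widehat M$.

Since $M\subset\widehat M$, it remains to show $\hat x\in M$. This is clear if $Y(\hat x)=\emptyset$. Otherwise let $\hat y$ be the minimizer in (b). By MFCQ it is a limit of points $y\in C$ with $u_l(\hat x,y)>0$ for all $l$. At these points $g(\hat x,y)\ge0$, because $\hat x\in\widehat M$. Hence $g(\hat x,\hat y)\ge0$. □

**Remark 1** As in [20], all subproblems are assumed to be solved globally and exactly. The theorems count subproblems, not arithmetic operations, and the constants grow quickly with the dimensions. Smoothness could also be exploited by building polynomial approximations of high degree and applying quantifier elimination [3]. In our methods such approximations occur only in the proof.

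## 5 Discussion of the assumptions and of the rate

Assumption A5 concerns a single point. It holds trivially if $m=0$ or $Y(x^*)=\emptyset$. Otherwise, since $g$ is Lipschitz, it holds for every $\theta<\theta'$ whenever there is an error bound

$$\operatorname{dist}(y,Y(x^*))\le c\,\max\{0,-u_1(x^*,y),\dots,-u_m(x^*,y)\}^{\theta'},\qquad y\in C .$$

If MFCQ holds at all points of $Y(x^*)$, the standard error bound gives this with $\theta'=1$. Still's condition $\mathrm A_{\rm MFCQ}$, imposed on $X$, therefore implies A5, in addition to A1 and the existence of a solution.

If the functions $u_l(x^*,\cdot)$ are real analytic, Łojasiewicz's inequality [4, Theorem 6.4] gives the bound with some $\theta'>0$. No constraint qualification is then needed, and equality constraints may be included as pairs of inequalities.

The first example shows that uniformly Lipschitz selections, such as those proposed in [20], cannot in general reach the rate of Theorem 2. It also shows that our method needs the perturbation.

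**Example 1** Let $X=[-\frac18,\frac18]\times[-1,1]$, $C=[-1,1]$, $m=0$ and

$$f(x)=x_2,\qquad g(x,y)=(1-y)^2\big(x_2+(y^3-x_1)^2\big).$$

Then $M=\{x\in X\mid x_2\ge0\}$, and Theorem 2 applies with every $\gamma$.

Take any $k$ selections $y_i:X\to C$ with Lipschitz constant $K$. Choose $\rho\in(0,\frac18]$ with $3K(2\rho)^{2/3}\le\frac12$, and put $\varepsilon=\rho/(4k)$. A point $x=(x_1,-\varepsilon^2)$ with $|x_1|\le\rho$ violates $g(x,y_i(x))\ge0$ only if $|y_i(x)^3-x_1|<\varepsilon$, and then $|y_i(x)|^3\le2\rho$. Two such points $x,x'$ satisfy

$$|x_1-x_1'|\le2\varepsilon+3(2\rho)^{2/3}K|x_1-x_1'|,$$

so $|x_1-x_1'|\le4\varepsilon$. The $k$ constraints thus remove at most the length $\rho$ from a segment of length $2\rho$.

Every solution of the discretized problem therefore has $x_2\le-\varepsilon^2$. At $y=x_1^{1/3}$ it violates $g\ge0$ by at least $\rho^2/(64k^2)$. The same bound applies to Algorithm 1 without perturbation, because $g$ and $Dg$ vanish at $y=1$ and hence $S(\psi)=X$.

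For finite smoothness, a power of $1/s$ cannot be avoided in a bound on the number of steps of one run that is uniform over data with bounded $C^p$ norm.

**Example 2** Let $X=C=[0,1]$, $m=0$ and $p<\infty$. Take a smooth $\beta:\mathbb R\to[0,1]$ with $\beta(0)=1$ and support in $(-\frac12,\frac12)$. For $R\in\mathbb N$ put $s=R^{-p}/8$, $\beta_i(t)=\beta(Rt-i+\frac12)$ and

$$f(x)=-8s\sum_{i=1}^R\beta_i(x),\qquad g(x,y)=-8s\sum_{i=1}^R\beta_i(x)\beta_i(y).$$

The $C^p$ norms are bounded independently of $R$. Run Algorithm 1 on $(f,g+s)+a$ with any $a\in A_s$.

The point $0$ is feasible, and all feasible points have objective value at least $-3s$. On each interval $[\frac{i-1}R,\frac iR]$ the perturbed objective has an interior minimizer with value at most $-7s$. This point satisfies (1), and only an index $y$ with $\beta_i(y)>0$ can exclude it. So at least $R=(8s)^{-1/p}$ steps are needed. The order $1/p$ of the exponent $\kappa$ is therefore correct for this method. We do not claim that the factor $n(r+1)$ is optimal.

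Finally, A5 cannot be omitted from Theorem 2.

**Example 3** Let $X=[0,1]$, $C=[-1,1]$, $f=x$, $g=(1-x)y$ and $u_1=-e^{-1/y^2}$, with $u_1=0$ at $y=0$. Then $Y(x)=\{0\}$, and the solution is $x^*=0$.

The point $x=1$ is feasible in every run of Algorithm 2. In stage $j$, the index $y=-j^{-1/2}$ makes the last component of (6) negative. As in (8), it follows that $1-x^{i,j}\le3\sqrt j\,2^{-i}$. Since $i(k)\ge\sqrt{j(k)}$, we get $\bar x^k\to1$.

Still's theorem does apply to Example 3, with the selection $y(x)=0$, and it also needs less smoothness. Theorem 2 therefore does not contain it in full generality. It strengthens it, in the almost sure sense, for all $C^\infty$ problems of our form that satisfy A5 at a solution, including all those satisfying $\mathrm A_{\rm MFCQ}$ on $X$.
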